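# Which Firms Survive? Price Discrimination with Customer Loyalty, Differing Costs, and Many Firms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which of three or more firms can last in an undifferentiated market when they differ in cost, customer loyalty and patience, and price on the basis of a myopic customer's last purchase. The game is the many-firm version of the infinite horizon duopoly of Tulabandhula, Ouksel and Nguyen. We consider Markov equilibria, pure or mixed, whose prices are bounded and never below the lifetime break-even level, and we show that they exist under a suitable tie-breaking rule.

If prices must cover product cost and two firms are strictly cheaper than the rest, no other firm ever wins a customer, whatever its loyalty. If prices may fall below cost, at most two firms profit from winning customers. Firms are then compared by an index: cost minus the discounted one-period monopoly rent on loyalty. Suppose that any two discount factors sum to at most one and that no rent-maximizing premium retains every customer. Then a firm with the strictly lowest index always survives. Under uniform linear loyalty, the survivors are exactly the two lowest-index firms, provided that the three lowest indices are distinct and the first two are close. The bound on patience is sharp. For every common discount factor above 1/2, there are markets with an equilibrium in which two firms keep their duopoly prices and drive out any number of cheaper rivals with the same loyalty.

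**Keywords:** Customer loyalty, product cost asymmetry, oligopoly, market structure, Markov equilibrium.

## 1. Introduction

Studies of customer poaching in undifferentiated markets usually assume either that there are two firms (Chen, 1997; Tulabandhula et al., 2021) or that the competing firms are identical (Taylor, 2003; Biglaiser et al., 2013). Both assumptions remove a basic question: when a customer leaves her supplier, which of several unequal rivals gets her? In retail energy, mobile service and credit cards, the answer determines who remains in the market.

Tulabandhula et al. (2021) show that loyalty can sustain a high-cost firm in a duopoly, and they suggest that their analysis carries over to more firms. In a duopoly, however, each firm is the only destination for its rival's departing customers. We ask what happens to survival once those customers have to be competed for. How many firms does the market support, and which ones?

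The first key feature of this problem is that a losing firm cares who wins. It may prefer to let a rival with weak loyalty take a customer and then poach her later. Each sub-market is therefore an auction with externalities, in the sense of Jehiel and Moldovanu (1996), and the usual Bertrand ranking of bidders is not available at the outset.

The second key feature is that the value of a new customer depends on how hard the other firms will bid to take her away. A firm can thus be kept out by prices that are offered only to its own customers.

Our contributions are as follows. They concern Markov equilibria with bounded prices in which no firm quotes less than its lifetime break-even price.

- For any number of firms, any discount factors, and any continuous loyalty distributions with finite mean, an equilibrium exists under some tie-breaking rule. In every equilibrium, at most two firms can win customers at a price above their own minimum price (Propositions 1 and 2).
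- If prices must cover product cost and two firms are strictly cheaper than the others, only those two ever win a customer (Proposition 3).
- If prices may fall below cost, the relevant measure of a firm is $\kappa_j=c_j-\delta_jR_j$. Here $c_j$ is its cost, $\delta_j$ its discount factor, and $R_j$ the monopoly revenue from its loyalty distribution. If $\delta_j+\delta_k\le1$ for all pairs and rent-maximizing premiums lose some customers, a firm with the strictly lowest index survives in every equilibrium. Under uniform linear loyalty, with strictly ranked indices and an explicit bound on the leader's advantage, exactly the two lowest-index firms survive (Propositions 4–6).
- For two identical firms facing weakly cheaper rivals with the same discount factor and uniform linear loyalty, we find exactly when the duopoly outcome persists in pure prices. This can happen at every discount factor above $1/2$ (Proposition 7).

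The closest earlier result is due to Taylor (2003). He shows, with identical firms and a finite horizon, that three firms suffice to eliminate the profit on new subscribers. We obtain a quantitative counterpart for unequal, impatient firms, and show that the conclusion can fail for patient firms over an infinite horizon. Appendix A reviews related work, Appendix B discusses the assumptions, Appendix C lists open questions, and Appendix D contains the proofs.

## 2. Problem Setting: Many Firms, Costs, and Loyalty

### 2.1. Infinite Horizon Setting

*Forward Looking Firms with Costs:* There are $n\ge3$ firms. Firm $j$ has product cost $c_j\ge0$ and discount factor $\delta_j\in(0,1)$. A customer is in *state* $i$ if she last bought from firm $i$. We then call $i$ the *incumbent* and the other firms its *rivals*.

*Customers with Loyalty:* In each period a customer in state $i$ privately draws a fresh loyalty level $L_i=g_i(\xi)$ with distribution function $G_i$. She stays if $L_i\ge p_i-\min_{j\ne i}p_j$, and otherwise buys from a cheapest rival. Equivalently, she takes the lowest *net offer*, where
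$$Z_i=p_i-L_i,\qquad Z_j=p_j\quad(j\neq i).$$
For $n=2$ this is the choice rule of Tulabandhula et al. (2021). A *tie rule* selects among the cheapest rivals, possibly at random, as a measurable function of the state, the lowest rival price, and the set of rivals quoting it.

Define the *loyalty rent* and the *index* of firm $j$ by
$$R_j=\max_{t\ge0}\,t\,(1-G_j(t)),\qquad \kappa_j=c_j-\delta_jR_j. \tag{1}$$
Let $t_j$ be a maximizer, and let $s_j\ge-\infty$ be the bottom of the support of $L_j$. We always have $R_j\ge s_j$. The inequality is strict exactly when every rent-maximizing premium loses some customers.

**Assumption 1.** (i) The market is covered, customers are myopic, and firms observe each customer's state. (ii) Each $G_j$ is continuous, has a finite mean, and satisfies $G_j(0)<1$. (iii) Prices cannot exceed a ceiling $\bar p\ge\max_jc_j+\max_jt_j$.

Part (ii) ensures that the maximum in (1) is attained. Assumption 1 holds throughout. In the *constrained regime*, firm $j$ must price at or above $c_j$. In the *unconstrained regime* there is no lower limit. Both regimes appear in Tulabandhula et al. (2021).

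*Firm's Objective:* In state $i$ the firms draw prices independently from distributions $\sigma_j^i$. Let $V_j^i$ be the long-term value to firm $j$ of a customer in state $i$. Its *break-even price* is
$$b_j=c_j-\delta_jV_j^j .$$
If $\psi_j^i(p)$ is its probability of selling at price $p$, its payoff from quoting $p$ is
$$U_j^i(p)=\psi_j^i(p)\,(p-b_j)+\sum_{k\ne j}\Pr(k\text{ sells}\mid p)\,\delta_jV_j^k. \tag{2}$$

*Market Outcomes:* An *equilibrium* is a collection $(\sigma,V)$ such that, for all $i$ and $j$:

- (E1) $V_j^i=\max_pU_j^i(p)$, and $\sigma_j^i$-almost every price attains the maximum.
- (E2) $\sigma_j^i$ puts no mass below $b_j$.

Condition (E1) defines a stationary Markov equilibrium (Maskin and Tirole, 2001). Since a firm can always price at cost, $V_j^i\ge0$ and $b_j\le c_j$. Condition (E2) is therefore automatic in the constrained regime. In the unconstrained regime it excludes offers that would cause a lifetime loss if accepted.

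*Dynamics:* An equilibrium makes the customer's state a Markov chain. Let $x_j$ be the probability that she leaves state $j$. Firm $j$ *acquires customers* if it sells with positive probability in some state $i\ne j$. It *survives* if its long-run average market share is positive. A firm that starts with share $\theta_j$ and acquires no customers has share $\theta_j(1-x_j)^t$ after $t$ periods.

**Proposition 1.** *In either regime, there is a tie rule under which an equilibrium exists.*

Propositions 2–6 hold for every tie rule, unless stated otherwise. Let the *minimum price* $a_j$ be $c_j$ in the constrained regime and $b_j$ in the unconstrained regime. Let $\tau$ be the third smallest of $a_1,\dots,a_n$, counted with multiplicity, and put
$$K=\{j:a_j<\tau\}.$$
The set $K$ has at most two members.

**Proposition 2.** *In either regime, every equilibrium has the following properties.*

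*(i) In every state, the lowest net offer is almost surely at most $\tau$.*

*(ii) If a firm $j\notin K$ acquires customers in state $i$, then it does so only at the price $a_j=\tau$, and $K\subseteq\{i\}$.*

*In particular, if $K$ has two members, no other firm acquires customers.*

The proof looks at the highest price at which a customer switches anywhere in the market. A firm that waits can only win her later at a price no higher than this one. Near that price, therefore, the externalities are too weak to stop undercutting. The resulting bound then applies to all sub-markets at once.

### 2.2. Constrained Prices

**Proposition 3.** *In the constrained regime, suppose $c_1\le c_2<c_3\le\dots\le c_n$. In every equilibrium, only firms 1 and 2 can acquire customers. The share of a firm $j\ge3$ decays geometrically to zero if $c_j-c_1>s_j$.*

The pair does not depend on loyalty or patience. Under multiplicative loyalty, where $s_j=0$, an arbitrarily small cost disadvantage against two rivals eliminates a firm, however loyal its customers are on average.

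### 2.3. Unconstrained Prices

When firms can pay in advance for future loyalty, the set $K$ becomes endogenous.

**Proposition 4.** *In the unconstrained regime, with any discount factors, every equilibrium has the following properties.*

*(i) At most two firms derive any value from their rivals' customers: $V_j^i=0$ whenever $j\notin K$ and $i\neq j$.*

*(ii) Suppose prices are pure, the tie rule is deterministic, and no three indices are equal. Then there is a pair of firms outside which no firm acquires customers. If also $R_j>s_j$ for all $j$, no firm outside this pair survives.*

*(iii) If firm $j$ acquires customers, then at most one rival $k$ satisfies $c_j-c_k>\delta_jR_j$.*

Part (iii) limits what loyalty can achieve. A customer may stay for many periods, but she offsets a cost handicap against two rivals of at most one period's discounted rent.

**Proposition 5.** *In the unconstrained regime, order the firms so that $\kappa_1\le\dots\le\kappa_n$, and let $\Delta=\max_{j\ne k}(\delta_j+\delta_k)$. Every equilibrium has the following properties.*

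*(i) If $\Delta\le1$ and $\kappa_1<\kappa_2$, then $1\in K$. If also $R_j>s_j$ for all $j\ne1$, then firm 1 survives from any initial market shares.*

*(ii) If $\Delta<1$, then for all $i\ne j$,*
$$V_j^i\le\frac{\kappa_3-\kappa_1}{1-\Delta}.$$

For identical firms with a discount factor below $1/2$, part (ii) gives Taylor's zero-profit conclusion in our setting. It also shows that the conclusion is stable under small asymmetries.

## 3. Linear Loyalty Model: Analysis and Insights

We now use the linear loyalty model of Tulabandhula et al. (2021), in the unconstrained regime.

**Assumption 2.** For every $j$, $L_j=l_j\xi+s_j$, where $\xi$ is uniform on $[0,1]$ and $0\le s_j<l_j$.

Under this assumption,
$$t_j=\frac{l_j+s_j}{2},\qquad R_j=\frac{(l_j+s_j)^2}{4l_j}>s_j,\qquad \kappa_j=c_j-\delta_j\frac{(l_j+s_j)^2}{4l_j}.$$

### 3.1. Impatient Firms

**Proposition 6.** *In the unconstrained regime, under Assumption 2, suppose that $\Delta\le1$, that $\kappa_1<\kappa_2<\kappa_3\le\dots\le\kappa_n$, and that*
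$$\kappa_2-\kappa_1\le\tfrac12\,(1-\delta_1-\delta_2)\min\{l_1-s_1,\;l_2-s_2\}. \tag{3}$$
*Then in every equilibrium, pure or mixed, and from any initial market shares, the survivors are exactly firms 1 and 2. No other firm acquires customers.*

#### 3.1.1. Discussion

The two regimes can select disjoint sets of firms. Take four firms with $\delta_j=1/4$, $s_j=0$, costs $(1.5,\,1.6,\,1,\,1)$ and loyalty slopes $(16,16,1,1)$. Their indices are $(0.5,\,0.6,\,15/16,\,15/16)$. By Proposition 6, the two expensive firms eventually share the whole market when prices are unconstrained. By Proposition 3, both disappear when prices must cover cost.

The next example shows that condition (3) cannot simply be deleted. It also shows that Proposition 4(ii) needs its restriction on the tie rule.

**Example 1.** Let $s_j=0$ for all $j$, let $c_1=0$ and $l_1=3$, and let the other firms have cost 1 and distinct slopes $l_j\le1/2$. Let the discount factor be common, so that all indices are distinct. Under every tie rule there is an equilibrium in which the firms $j\ge2$ always quote 1 and earn nothing. Firm 1 takes all of their customers in each period and loses some of its own. A priority rule can make any one of them the second survivor. Under uniform tie-breaking all $n$ firms survive, although only one makes a profit.

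### 3.2. Patient Firms

Now let all firms share the parameters $l$, $s$ and $\delta$. Two firms, $A$ and $B$, have cost $c$. The others, called *outsiders*, have costs $c_j\le c$. Put
$$x=\frac{l-s}{3l},\qquad e=c-\delta l(1-2x).$$
When $A$ and $B$ are alone, the symmetric solution of the first order conditions in Proposition 2 of Tulabandhula et al. (2021) is
$$p^{\rm own}=e+l(1-x),\qquad p^{\rm poach}=e+lx, \tag{4}$$
and a fraction $x$ of customers switches in each period. We say that *the duopoly outcome persists* in an equilibrium of the $n$-firm game if, in states $A$ and $B$, these two firms quote (4) and make all the sales.

**Proposition 7.** *In this market, with unconstrained prices, Assumption 2 and any tie rule, the duopoly outcome persists in some equilibrium with pure prices if and only if every outsider satisfies*
$$c-c_j\;\le\;D:=\frac{l-s}{3}\left(\frac{2\delta(l+2s)}{3l}-1\right). \tag{5}$$
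*In such an equilibrium no outsider acquires customers or survives.*

#### 3.2.1. Discussion

We have $D>0$ exactly when $\delta>3l/(2l+4s)$, and this threshold falls to $1/2$ as $s$ approaches $l$. Hence, for every common $\delta>1/2$, there are markets in which the firm with the strictly lowest cost and index is driven out. The bound in Proposition 5(i) is therefore sharp for a common discount factor. When $D\ge0$ and all firms are identical, $A$ and $B$ each earn $lx^2/(1-\delta)>0$ on a customer of the other, however large $n$ is.

No punishment is involved. A customer of $A$ is courted by $B$ alone, which keeps a margin and quotes $e+lx$. A customer of an outsider is courted by both $A$ and $B$, which bid the price down to $e$. The same customer is thus worth less to an outsider. For $l=1$, $s=0.7$ and $\delta=0.9$, the two poaching prices are $c-0.62$ and $c-0.72$. This excludes outsiders with a cost advantage of up to $0.044$.

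### 3.3. Managerial Insights

1. If prices must cover cost, a firm that faces two cheaper rivals cannot replace lost customers by building loyalty. It has to lower its cost.
2. If introductory losses are allowed, a unit of loyalty rent improves the index as much as a cost reduction of $\delta_j$. Under the conditions of Proposition 6, the index decides who survives.
3. Among patient firms, a better index does not guarantee survival, and a large number of competitors does not guarantee that prices fall below the duopoly level.

## 4. Conclusion

The two-firm restriction in the loyalty model hides a selection problem. With many firms and prices that cover cost, two strictly cheapest firms make all acquisitions. With unconstrained prices, at most two firms profit from acquisitions, and under the conditions stated above a loyalty-adjusted cost identifies the survivors. Once the common discount factor exceeds $1/2$, the index can fail, and a duopoly can persist against any number of cheaper rivals.

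## Appendix Outline

1. Appendix A compares our results with earlier work.
2. Appendix B explains the modeling choices.
3. Appendix C states what remains open.
4. Appendix D proves the propositions and verifies Example 1.

## Appendix A. Additional Literature Review

Chen (1997) studies poaching in a two-period duopoly with random switching costs. Taylor (2003) extends this to more periods and more firms. In his model, three or more firms price below cost to switchers and earn rent only on their existing base. His firms are identical, his horizon is finite and his customers look ahead, so Proposition 7 does not contradict his theorem.

Biglaiser et al. (2013) study an incumbent facing free entry over an infinite horizon. With a common switching cost, they find that the longer horizon adds nothing to the incumbent's one-period profit. The idea that competition reduces a customer's value to a one-period rent is therefore present in both of these papers. Lemma 2 below turns it into two-sided bounds for unequal firms that may earn poaching profits.

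Cabral (2016) analyzes an infinite horizon duopoly with price discrimination. Somaini and Einav (2013) and Chen et al. (2026) treat switching costs with differentiated products and allow more than two firms. There the rivals are not perfect substitutes for a departing customer.

In static models of sales, competition for the switchers can involve only two firms (Baye et al., 1992; Kocas and Kiyak, 2006). Those results rest on a uniform price and on fixed captive segments. Here firms discriminate, customer bases evolve, and initial shares play no part in determining who acquires customers. We know of no earlier characterization of survival among many firms with different costs and loyalty distributions in this game.

## Appendix B. Justifications for the Assumptions

A customer is loyal only to her last supplier and regards all other firms as identical. This keeps the product undifferentiated, as in the original model, and our results depend on it.

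The ceiling may be arbitrarily high. Some bound is needed because even static Bertrand competition has mixed equilibria with unbounded prices when demand is inelastic (Baye and Morgan, 1999). Any equilibrium of the game without a ceiling whose prices are bounded above is an equilibrium for large $\bar p$. Propositions 2–6 therefore apply to it.

Condition (E2) is a weak form of the cautiousness requirement of Bergemann and Välimäki (1996). Treating the tie rule as part of the solution in Proposition 1 follows Simon and Zame (1990).

## Appendix C. Future Directions

We have not shown that an equilibrium in pure prices always exists. We also do not identify the second survivor when (3) fails, or all the pairs that can survive when unequal firms are patient. Forward looking customers and small differences among the rivals' products would be natural extensions.

## Appendix D. Proofs

In a fixed state, write $M_j=\min_{k\ne j}Z_k$ and $Z=\min_kZ_k$. We drop the state superscript when it is clear. A price is *optimal* if it maximizes (2). Every atom of an equilibrium price distribution is optimal. Since $G_i$ is continuous, the incumbent ties with a rival with probability zero.

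### D.1. Proof of Proposition 1

*A smoothed game.* Let $\bar V_j=(\bar p-c_j)/(1-\delta_j)$ and $\underline p=\min_k(c_k-\delta_k\bar V_k)$. Restrict firm $j$ to $I_j=[c_j,\bar p]$ in the constrained regime and to $I_j=[\underline p,\bar p]$ in the unconstrained regime. For $\varepsilon>0$, let the customer buy from the firm with the lowest $Y_j=Z_j+\varepsilon\eta_j$, where the $\eta_j$ are independent standard normal variables.

Let each $\sigma_j^i$ range over the distributions on $I_j$, with the weak topology, and each $V_j^i$ over $[0,\bar V_j]$. The payoff (2) is now jointly continuous in $(p,\sigma,V)$, and its maximum over $p$ lies in $[0,\bar V_j]$. Map $(\sigma,V)$ to the set of pairs $(\sigma',V')$ in which $V'$ lists these maxima and $\sigma'$ is supported on the maximizers.

This correspondence acts on a nonempty compact convex subset of a locally convex Hausdorff space. It has a closed graph and nonempty convex values, so it has a fixed point $(\sigma^\varepsilon,V^\varepsilon)$ (Glicksberg, 1952).

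The fixed point satisfies (E2). Raising a price $p<b_j$ to $b_j$ changes the outcome only when $j$ would have sold. That event has positive probability, and on it a negative payoff is replaced by a nonnegative one.

*The limit.* In each state, let $H^\varepsilon$ be the average of the distribution functions of $Y_1^\varepsilon,\dots,Y_n^\varepsilon$. It is continuous and strictly increasing. Put $T_j^\varepsilon=H^\varepsilon(Y_j^\varepsilon)$, so that the seller is the firm with the lowest $T_j^\varepsilon$. The average of the laws of the $T_j^\varepsilon$ is uniform on $[0,1]$, so each has density at most $n$.

Choose a sequence $\varepsilon\to0$ along which $V^\varepsilon\to V$ and, for every state and firm,
$$(p_j^\varepsilon,Y_j^\varepsilon,T_j^\varepsilon)\to(p_j,Z_j,T_j)\quad\text{in distribution}.$$
The limiting triples are independent across firms. For rivals $Z_j=p_j$. For the incumbent $Z_i=p_i-L_i$, with $L_i$ independent of $p_i$. Each $T_j$ is atomless. The closed condition $(Z_j-Z_k)(T_j-T_k)\ge0$ holds almost surely, so within any group of firms the lowest $T_j$ belongs to a firm with the lowest net offer.

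Let $\sigma_j^i$ be the law of $p_j$. Condition (E2) passes to the limit.

*The tie rule.* When several rivals quote the lowest price $p$, give them independent labels and select the lowest label. If $p$ is an atom of $\sigma_j^i$, draw the label of $j$ from the law of $T_j$ given $p_j=p$. Otherwise give it the label $1+j$ if $p<\bar p$, and $-j$ if $p=\bar p$.

Independent prices almost surely tie only at common atoms. Hence prices and the seller have the same joint law as prices and $\arg\min_jT_j$. The same holds for the selection among the remaining firms when one firm is removed.

*Optimality.* Let $\Pi_j$ equal $p_j-b_j$ if $j$ sells and $\delta_jV_j^k$ if $k\ne j$ sells. For every continuous function $\chi$, the smoothed equilibrium satisfies
$$\mathbb E\big[\chi(p_j^\varepsilon)\,(\Pi_j^\varepsilon-V_j^{i,\varepsilon})\big]=0.$$
The integrand is bounded, and the seller is an almost surely continuous function of the limiting labels. The identity therefore passes to the limit. Thus $U_j^i(p)=V_j^i$ for $\sigma_j^i$-almost every $p$, including every atom.

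Now consider a deviation to $p\in I_j$. If the resulting net offer ties with $M_j$ with probability zero, the smoothed payoff from $p$ converges to $U_j^i(p)$. Hence $U_j^i(p)\le V_j^i$. This covers all prices of the incumbent and all but countably many prices of a rival.

Consider a remaining price $p$ that is not an atom of $\sigma_j^i$. Firm $j$ loses all ties there if $p<\bar p$, and wins all ties if $p=\bar p$. Its payoff is accordingly the right or left limit of payoffs already bounded by $V_j^i$.

Finally, in the unconstrained regime, a price below $\underline p\le b_j$ is no better than $\bar p$. Raising it changes only outcomes in which $j$ sold at a loss. This proves (E1). ∎

### D.2. Proof of Proposition 2

Let $\bar P\le\bar p$ be the least number such that, in every state, a rival sells at a price above $\bar P$ with probability zero. Put $\bar P=-\infty$ if no customer ever switches.

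For $i\ne j$, the value $V_j^i$ is an average of terms $p-b_j$ with $p\le\bar P$ and terms $\delta_jV_j^k$ with $k\ne j$. Hence $v=\max_{i\ne j}V_j^i$ satisfies $v\le\max\{\bar P-b_j,\ \delta_jv\}$. It follows that
$$V_j^i\le(\bar P-b_j)^+\qquad(i\ne j). \tag{6}$$
Define $r_j=a_j+\delta_j(\bar P-a_j)^+$. The map $a\mapsto a+\delta_j(\bar P-a)^+$ is increasing and $b_j\le a_j$. Thus (6) gives
$$\delta_jV_j^k\le r_j-b_j\qquad(k\ne j). \tag{7}$$

**Lemma 1.** *Let $p>r_j$ be an optimal price of a rival $j$. Then for every $q\in(r_j,p)$,*
$$\psi_j(p)\,(p-r_j)\ge\Pr(M_j>q)\,(q-r_j). \tag{8}$$
*Moreover, $\psi_j(p)=\Pr(M_j\ge p)$, so $j$ almost surely wins any tie at $p$.*

*Proof.* The price $q$ is feasible because $q>a_j$. Suppose first that $q$ is not an atom of $M_j$. On $\{M_j<q\}$, the prices $p$ and $q$ lead to the same outcome. On $\{M_j>q\}$, the price $q$ yields $q-b_j$. On that event the price $p$ yields $p-b_j$ if $j$ sells and, by (7), at most $r_j-b_j$ otherwise. Optimality gives
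$$\Pr(M_j>q)(q-b_j)\le\psi_j(p)(p-b_j)+\big[\Pr(M_j>q)-\psi_j(p)\big](r_j-b_j),$$
which rearranges to (8). Right-continuity extends (8) to atoms. Letting $q\uparrow p$ gives $\psi_j(p)\ge\Pr(M_j\ge p)$, and the reverse inequality always holds. ∎

*Any two rivals bound the lowest offer.* We claim that $Z\le\max\{r_j,r_k\}$ almost surely, for any two rivals $j$ and $k$.

Suppose instead that $\Pr(Z>q)>0$ for some $q>\max\{r_j,r_k\}$. Let $u_j,u_k>q$ be the tops of the supports of their prices. By (8), every optimal price $p>q$ of firm $j$ satisfies
$$\Pr(M_j\ge p)\ge\Pr(Z>q)\,\frac{q-r_j}{\bar p-r_j}>0.$$
There are optimal prices equal to $u_j$ or increasing to it, so $\Pr(M_j\ge u_j)>0$. In particular $\Pr(p_k\ge u_j)>0$. Symmetrically, $\Pr(p_j\ge u_k)>0$.

Thus $u_j=u_k=u$, and both firms have an atom at $u$. By independence, with positive probability both quote $u$ while all other net offers are at least $u$. Lemma 1 says that each of them almost surely sells on this event, which is impossible.

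*Part (i).* Every state has two rivals whose minimum prices are at most $\tau$. With $\hat\delta=\max_j\delta_j<1$, the claim gives, in every state,
$$Z\le\tau+\hat\delta(\bar P-\tau)^+\quad\text{almost surely}.$$
A switching customer pays $Z$, so $\bar P\le\tau+\hat\delta(\bar P-\tau)^+$. Hence $\bar P\le\tau$, and then $Z\le\tau$.

*Part (ii).* Suppose $j\notin K$ sells in state $i\ne j$ on an event $E$ of positive probability. Its price is at least $a_j\ge\tau$. By part (i), its price on $E$ equals $a_j=\tau$, so $\bar P=\tau$.

Suppose that some $k\in K$ differs from $i$. Then $r_k<\tau$, and on $E$ we have $M_k=\tau\le p_k$. By (8) with $q\in(r_k,\tau)$, every optimal price of $k$ above $\tau$ sells with positive probability. By part (i), $k$ uses such prices with probability zero.

Hence $p_k=\tau$ almost surely on $E$, so $\tau$ is an atom of its price distribution. By Lemma 1, $k$ almost surely sells on $E$, a contradiction. ∎

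### D.3. Two Lemmas on Customer Values

In the unconstrained regime, (6) and $\bar P\le\tau$ give
$$V_j^i\le(\tau-b_j)^+\qquad(i\ne j). \tag{9}$$

**Lemma 2.** *In the unconstrained regime, the following hold.*

*(a) $b_j\ge\kappa_j-\delta_j(\tau-b_j)^+$.*

*(b) If all rival prices in state $j$ are almost surely at least $q$, then $V_j^j\ge R_j-(b_j-q)^+$. Equivalently, $b_j\le\kappa_j+\delta_j(b_j-q)^+$.*

*(c) Let $j\notin K$ and $k\neq j$ with $b_k\le\tau$. If all rival prices in state $j$ are almost surely at least $b_k$, then*
$$(1-\delta_j-\delta_k)(b_j-b_k)\le\kappa_j-\kappa_k.$$

*Proof.* (a) By Proposition 2(i), the incumbent $j$ almost surely sells only when $p-L_j\le\tau$. For almost every price $p$ that it uses, its sale probability therefore satisfies $\psi\le1-G_j(p-\tau)$. This gives $\psi\,(p-\tau)\le R_j$. Using (9),
$$V_j^j\le\psi\,(p-\tau)+\psi\,(\tau-b_j)+(1-\psi)(\tau-b_j)^+\le R_j+(\tau-b_j)^+.$$
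Now substitute into $b_j=c_j-\delta_jV_j^j$.

(b) Put $d=(b_j-q)^+$. If $d>t_j$, then $R_j-d<0\le V_j^j$. Otherwise consider the price $\min\{b_j,q\}+t_j\le\bar p$. It sells with probability at least $1-G_j(t_j)$, and a sale yields $t_j-d\ge0$. The other terms of (2) are nonnegative, so
$$V_j^j\ge(1-G_j(t_j))(t_j-d)\ge R_j-d.$$

(c) We have $b_k\le\tau\le b_j$. Part (a) gives $b_k\ge\kappa_k-\delta_k(b_j-b_k)$, and part (b) gives $b_j\le\kappa_j+\delta_j(b_j-b_k)$. Subtracting proves the claim. ∎

**Lemma 3.** *Suppose $x_j=0$, and let $\beta_j=\min_{k\ne j}a_k$.*

*(a) In either regime, the price of $j$ in state $j$ is almost surely at most $\beta_j+s_j$. Hence $V_j^j\le s_j+\beta_j-b_j$.*

*(b) In the unconstrained regime, if $R_j>s_j$, then $b_j<\beta_j$, and for all $k\neq j$,*
$$(1-\delta_j-\delta_k)(b_k-b_j)\le\kappa_k-\kappa_j.$$

*Proof.* (a) State $j$ is absorbing, so $V_k^j=0$ for every rival $k$, and $Z_j$ is almost surely the lowest offer. Suppose $Z_j>\beta_j$ with positive probability. A rival $k$ with $a_k=\beta_j$ could then quote slightly more than $\beta_j\ge b_k$, sell with positive probability, and obtain a positive payoff. This contradicts $V_k^j=0$. So $p_j-L_j\le\beta_j$ almost surely, and the claim follows from the independence of $p_j$ and $L_j$.

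(b) If $b_j\ge\beta_j$, Lemma 2(b) gives $V_j^j\ge R_j+\beta_j-b_j$, which contradicts (a). So $b_j<\beta_j$, and all equilibrium prices are at least $b_j$. Lemma 2(b) now gives $b_k\le\kappa_k+\delta_k(b_k-b_j)$. Part (a) gives $V_j^j\le R_j+b_k-b_j$, that is, $b_j\ge\kappa_j-\delta_j(b_k-b_j)$. Subtracting proves the claim. ∎

### D.4. Proof of Proposition 3

Here $\tau=c_3$ and $K=\{1,2\}$. By Proposition 2, no other firm acquires customers. If $j\ge3$ and $x_j=0$, Lemma 3(a) and the price constraint give $c_j\le c_1+s_j$. Hence $c_j-c_1>s_j$ implies $x_j>0$. ∎

### D.5. Proof of Proposition 4

Part (i) follows from (9).

For part (ii), suppose that $K$ is empty. Then all prices are at least $\tau$, and at least three firms have $b_j=\tau$. Lemma 2(a) and (b) give $\kappa_j=\tau$ for each of them, contrary to the hypothesis.

If $K$ has two members, take $K$ as the pair. If $K=\{h\}$, Proposition 2 allows the other firms to acquire customers only in state $h$. With pure prices and a deterministic tie rule, at most one rival sells in that state. Take a pair containing $h$ and that rival, if there is one.

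Finally, if $R_j>s_j$ and $x_j=0$, Lemma 3(b) shows that $j$ has the strictly lowest break-even price, so $j\in K$. Every firm outside the pair therefore has $x_j>0$ and does not survive.

For part (iii), a firm $j$ that acquires customers has $b_j\le\tau$. Lemma 2(a) gives
$$\kappa_j\le b_j+\delta_j(\tau-b_j)\le\tau.$$
A rival with $c_k<\kappa_j$ has $b_k\le c_k<\tau$ and so belongs to $K$. Two such rivals would make up all of $K$. By Proposition 2, $j$ could then not acquire customers. ∎

### D.6. Proof of Proposition 5

(i) Suppose $1\notin K$. Let $k$ have the lowest break-even price among the other firms, so that $b_k\le\tau\le b_1$. Lemma 2(c) gives
$$0\le(1-\delta_1-\delta_k)(b_1-b_k)\le\kappa_1-\kappa_k<0,$$
a contradiction.

Now suppose $R_j>s_j$ for all $j\neq1$. If $x_j=0$ for some $j\ne1$, Lemma 3(b) with $k=1$ gives $0\le\kappa_1-\kappa_j$, again a contradiction. So customers leave every state $j\ne1$ with positive probability.

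Since $1\in K$, Proposition 2(ii) shows that they go to $K\setminus\{j\}$. State 1 can therefore be reached from every other state in at most two steps. It belongs to the unique recurrent class of the chain and has a positive long-run frequency.

(ii) If $K$ is empty, (9) gives $V_j^i=0$. Otherwise let $k\in K$ have the lowest break-even price, and choose $m\in\{1,2,3\}\setminus K$. By (9) and Lemma 2(c),
$$V_j^i\le\tau-b_k\le b_m-b_k\le\frac{\kappa_m-\kappa_k}{1-\delta_m-\delta_k}\le\frac{\kappa_3-\kappa_1}{1-\Delta}.\qquad∎$$

### D.7. Proof of Proposition 6

By Proposition 5, firm 1 belongs to $K$ and survives. Condition (3) and $\kappa_1<\kappa_2$ imply $\delta_1+\delta_2<1$.

*Firm 2 belongs to $K$.* Suppose not. Let $k$ have the lowest break-even price among firms $3,\dots,n$, so that $b_k\le\tau\le b_2$. If all rival prices in state 2 were at least $b_k$, Lemma 2(c) would give $0\le\kappa_2-\kappa_k<0$.

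Hence the bottom $q$ of the support of firm 1's price in state 2 satisfies $b_1\le q<b_k$. All rival prices in that state are at least $q$. Lemma 2(c), applied to firms 2 and 1, and condition (3) give
$$q-b_1<b_2-b_1\le m:=\tfrac12(l_2-s_2). \tag{10}$$

By (9), firm 2's payoff in its own state is
$$\mathbb E\big[(1-G_2(p-M_2))(p-b_2)\big],\qquad M_2\ge q.$$
For each value of $M_2$, the integrand is strictly increasing on $p\le q+t_2$. Its derivative is 1 where $p-M_2<s_2$. Elsewhere in this range the derivative is
$$\frac{2t_2-(p-M_2)-(p-b_2)}{l_2},$$
which is positive because $b_2>q$. Since $q+t_2\le\bar p$, firm 2 almost surely quotes at least $q+t_2$.

For $p\in[q,b_k)$, firm 1 is the only cheapest rival in state 2. Its payoff is
$$\delta_1V_1^2+\psi(p)\,(p-b_1-\delta_1V_1^2),\qquad \psi(p)=\mathbb E\,G_2(p_2-p).$$
The function $\psi$ is nonincreasing and $(1/l_2)$-Lipschitz. Also $\psi(q)\ge G_2(t_2)=m/l_2$. Since $V_1^2\ge0$, the derivative of the payoff is almost everywhere at least
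$$\psi(p)-\frac{p-b_1}{l_2}\ge\frac{m-(q-b_1)-2(p-q)}{l_2}.$$
By (10), this is positive near $q$. No price in some interval $[q,q+\varepsilon)$ is then optimal, which contradicts the choice of $q$.

Thus $K=\{1,2\}$. The other firms acquire no customers, and by Lemma 3(b) they have $x_j>0$. They do not survive.

*Firm 2 survives.* Firm 1 survives and its departing customers go to firm 2, so it suffices to show that $x_1>0$. Suppose $x_1=0$, and let $d=b_2-b_1$. Here $\beta_1=b_2$, so Lemma 3 and (3) give
$$0<d\le\tfrac12(l_1-s_1),\qquad V_1^1\le s_1+d.$$
All rival prices in state 1 are at least $b_2$. The feasible price $b_2+(l_1+s_1-d)/2$ therefore earns firm 1 at least $(l_1+s_1+d)^2/(4l_1)$. This exceeds $s_1+d$ because $s_1+d\neq l_1$, a contradiction. ∎

### D.8. Verification of Example 1

Let every firm $j\ge2$ always quote 1, and let firm 1 use an optimal stationary reply. Quoting 1 forever in state 1 gives $V_1^1\ge1/(1-\delta)$. In state $j\ge2$, firm 1 cannot sell at a price above 1, so $V_1^j\le1+\delta V_1^1\le V_1^1$.

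In state $j$, firm 1 maximizes
$$\min\{1,\ (1-p)^+/l_j\}\,\big(p+\delta(V_1^1-V_1^j)\big).$$
Since $l_j\le1/2$, the maximizer is $p=1-l_j$, which takes every customer.

Suppose firm 1 retained every customer in state 1. Its price would be 1, and $V_1^1-V_1^j=l_j\le1/2$. The right derivative of its payoff at that price would then be at least $1-(1+\delta/2)/3>0$. So it quotes more than 1, and $x_1>0$.

No firm $j\ge2$ can sell at a price above 1 in any state. In state 1 another rival quotes 1, and in state $k\ge2$ firm 1 quotes $1-l_k$. These firms have value zero, so quoting $1=b_j$ is optimal. All prices cover cost, so (E2) holds. The tie rule alone allocates firm 1's departing customers. ∎

### D.9. Proof of Proposition 7

Rescale money so that $l=1$. Then $s=1-3x$ with $0<x\le1/3$, and $e=c-\delta(1-2x)$. Write $G$ for the common loyalty distribution.

*Values of the duopolists.* Under (4) the switching probability is $x$. Solving the two linear value equations gives
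$$V_A^B=V_B^A=\frac{x^2}{1-\delta},\qquad V_A^A=V_B^B=\frac{x^2}{1-\delta}+1-2x.$$
Put $W=\delta x^2/(1-\delta)$. Both firms have break-even price $b=e-W$. Each is indifferent between selling at price $e$ and letting the other sell.

*The outsider's problem.* Suppose outsider $j$ has value zero in all other states. Let $P$ be the lowest rival price in its own state, and suppose $d=b_j-P\ge0$. Its value is
$$\phi(d)=\max_t\,(1-G(t))(t-d)=\tfrac14\big((2-3x-d)^+\big)^2,$$
and it loses the customer with probability
$$x_j=\min\{1,\ (3x+d)/2\}. \tag{11}$$
The price $b_j+(2-3x-d)^+/2$ is optimal and lies in $[b_j,\bar p]$.

The function $d+\delta\phi(d)$ is continuous and strictly increasing on $[0,\infty)$, and $\phi(x)=(1-2x)^2$. Condition (5) reads $c-c_j\le x\,(2\delta(1-2x)-1)$. This is equivalent to
$$c_j-e\ge x+\delta\phi(x). \tag{12}$$

*A duopolist's margin in an outsider's state.* Suppose a duopolist receives $P-b\in[0,W]$ whenever the customer leaves state $j$, and that $x_j\ge2x$. Its value in that state is $v=x_j(P-b)/(1-\delta+\delta x_j)$. Its gain from a switch is $y=P-b-\delta v$. Since $1-\delta+\delta x_j\ge x_j$,
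$$0\le y=\frac{(1-\delta)(P-b)}{1-\delta+\delta x_j}\le\frac{x^2}{x_j}<x_j. \tag{13}$$

*Sufficiency.* By (12), the equation $d+\delta\phi(d)=c_j-e$ has a solution $d_j\ge x$. Give outsider $j$ the value $\phi(d_j)$ in its own state and zero elsewhere, so that $b_j=e+d_j$. Specify prices as follows.

- In states $A$ and $B$, the duopolists quote (4).
- In an outsider's state, both duopolists quote $e$, and the incumbent quotes the optimal price found above.
- Outsiders quote $\bar p$ whenever they are rivals.

Since $c_j\le c$, condition (5) implies $\delta(1-2x)\ge1/2$. Hence $p^{\rm own}\le c+1/2\le\bar p$. All prices are feasible and satisfy (E2). It remains to check deviations.

*Deviation by an outsider.* As a rival, it can sell only at a price of at most $e+x\le b_j$, so it cannot obtain more than zero. As an incumbent, it is optimizing by construction.

*Deviation by a duopolist in state $A$ or $B$.* No outsider sells after such a deviation. Up to the constant $W$, the incumbent's payoff is $(1-G(p-e-x))(p-e)$, which is maximized at $p=e+1-x$. Up to the same constant, the other duopolist's payoff is $\min\{1,(e+2x-p)^+\}(p-e)$, which is maximized at $p=e+x$.

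*Deviation by a duopolist in an outsider's state.* It receives $W$ after a switch, whichever duopolist sells. A higher price therefore changes nothing. By (11), $x_j\ge2x$, so (13) applies with $P=e$. A price cut of $\varepsilon>0$ changes its payoff from $\delta v+x_jy$ to
$$\delta v+\min\{1,\ x_j+\varepsilon\}\,(y-\varepsilon).$$
This is no improvement, since $0\le y<x_j$. The profile is thus an equilibrium under every tie rule.

*Necessity.* Suppose the duopoly outcome persists in an equilibrium with pure prices. Customers switch at the price $e+x$, so Proposition 2 gives $\tau\ge e+x>b$. Hence $K=\{A,B\}$. Every outsider has $b_j\ge e+x$, acquires no customers, and has value zero outside its own state. By Lemma 3(b) it has $x_j>0$, so it does not survive.

Let $P$ be the lowest rival price in the state of outsider $j$. We claim that $P\ge e$. If $P<e$, only duopolists can quote $P$, and (11) gives $x_j\ge2x$. There are two cases.

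*Case 1: both duopolists quote $P$.* At least one of them sells with positive probability. By raising its price it passes these sales to the other, and receives $W$ instead of $P-b<W$.

*Case 2: only one duopolist quotes $P$.* By (E2), $P\ge b$, so (13) applies. A small price increase $\varepsilon$ earns at least
$$\delta v+(x_j-\varepsilon)(y+\varepsilon)>\delta v+x_jy.$$

Both cases contradict (E1), so $P\ge e$.

Put $d=b_j-e\ge x$. By quoting the price that is optimal against $e$, the outsider secures $V_j^j\ge\phi(d)$. Therefore
$$c_j-e=d+\delta V_j^j\ge d+\delta\phi(d)\ge x+\delta\phi(x),$$
which is (12). ∎
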